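# Sharp Distortion Factor Bounds and Equiangular Combiners for Hardware-limited Quantization of Hermitian Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean squared error (MSE) of a hardware-limited quantizer for a quadratic task depends on the distortion factors of its scalar quantizers, which current designs obtain by simulation. We ask which quadratic forms are easiest and hardest to quantize, and what this implies for the analog combiner. Among Hermitian forms of a proper complex Gaussian vector, we show that a correlator is hardest at every resolution. An energy detector is easiest in the high-resolution limit, where the two differ by a factor of two. Next, we consider recovering $\mathbf x\mathbf x^H$, for a standard complex Gaussian $\mathbf x\in\mathbb C^N$, from $N^2$ fixed linearly independent forms, $\tilde M$-level Lloyd-Max quantizers and an affine decoder. We prove that $\lim\tilde M^2\,\mathrm{MSE}\ge\frac94(N^2+N-1)$, with equality exactly when the forms are energy detectors along $N^2$ equiangular lines. The proof rests on a sharp Rényi entropy power inequality of order $1/3$ with one exponential summand. Finally, for white inputs and a dual-basis decoder, we show that equiangular tight frames, when they exist, are optimal at every resolution among banks of energy detectors with identical mean-preserving quantizers.

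## I. Introduction

A receiver that only needs a few functions of its input can compute them before analog-to-digital conversion. Hardware-limited task-based quantization follows this principle with an analog combiner, scalar analog-to-digital converters (ADCs) and a digital matrix [1]. The approach has been extended to quadratic tasks [2] and to other nonlinear analog mappings [3].

Bernardo, Zhu, Eldar and Evans [4] analyze this architecture with Lloyd-Max quantizers and uncorrelated ADC inputs. Their MSE is a sum of task eigenvalues weighted by *distortion factors*, the relative errors of the individual ADCs. For Gaussian linear tasks these factors are tabulated constants. For empirical covariance recovery the ADC inputs are not Gaussian, so [4] selects the combiner first and estimates the factors afterwards. However, the combiner shapes the input distributions, and hence the factors themselves. This raises the question studied here: *which quadratic forms should be fed to the ADCs once this dependence is taken into account?*

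The main contributions are the following:

- We bound the distortion factors of Hermitian forms of proper complex Gaussian vectors. The correlator $\mathrm{Re}(x_1\bar x_2)$ is worst at every resolution, even among all log-concave inputs. The energy detector $|x_1|^2$ is best at high resolution.
- We give a lower bound on the high-resolution MSE for recovering the outer product of one white complex snapshot with $N^2$ Lloyd-Max ADCs, a fixed combiner and affine decoding. Equality holds exactly for a symmetric informationally complete (SIC) system of lines [5]. The bound is asymptotically tight as $N\to\infty$, whether or not such systems exist.
- For energy detectors with identical mean-preserving quantizers, white inputs and the digital matrix of [4], we prove that equiangular tight frames are optimal at every resolution and for any number of snapshots.

The closest earlier result is Scott's theorem that SICs are optimal for linear quantum state tomography [6], where the number $N^2+N-1$ also appears. There, the measurement operators must be positive. An analog combiner may use indefinite forms, and an orthogonal basis would beat a SIC if the distortion factors were constant. In our setting, the optimality of rank-one forms has to be derived from the behavior of the quantizers. For Gaussian linear tasks, Shevchenko *et al.* [7] proved that orthogonal combiners are optimal for white inputs when there are at most as many outputs as dimensions. Like them, we expand the MSE in entrywise powers of a Gram matrix.

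Existing entropy inequalities do not give the constant we need. Drach *et al.* [8] use Shannon's entropy power inequality to bound the quantization error of weighted sums. For exponential summands this method gives $e/(2\pi)\approx0.43$, whereas the sharp high-resolution constant is $9/4$. The minimum Shannon entropy at fixed variance is known for nonnegative Gaussian quadratic forms [9] and for log-concave variables [10], but fixed-rate quantization depends on the Rényi entropy of order $1/3$. At orders below one, entropy power inequalities hold with losses for log-concave summands [11] and fail for general summands [12].

Section II gives the model. Section III states the main results, and Section IV compares combiners. Section V treats finite resolution, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation and Analysis Tools

### A. Problem Setup and Model Assumptions

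Let $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$ with $N\ge2$. The task is the matrix $\mathbf S=\mathbf x\mathbf x^H$, which has $K=N^2$ real coordinates. The analog combiner produces $P=K$ signals

$$w_p=\mathbf x^H\mathbf F_p\mathbf x,$$

where $\mathbf F_1,\dots,\mathbf F_P$ is a basis of the real vector space of Hermitian matrices. We equip this space with the inner product $\mathrm{Tr}(\mathbf F\mathbf G)$ and its norm $\|\cdot\|$. Then $\mathrm{Cov}(w_p,w_q)=\mathrm{Tr}(\mathbf F_p\mathbf F_q)$.

The $p$-th ADC outputs $z_p$, the $\tilde M$-level Lloyd-Max quantization of $w_p$. The estimate $\hat{\mathbf S}$ is affine in $(z_1,\dots,z_P)$, and $\mathrm{MSE}=\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2$. As in [4], the combiner does not depend on $\tilde M$.

This is the model of [4, Section V] applied to the real and imaginary parts of $\mathbf x$. Any other $K$ linearly independent real quadratic forms fail to span the task and leave an error floor. The design in [4] imposes one more condition, which we do not assume unless stated.

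**Restriction 1.** The signals $w_1,\dots,w_P$ are uncorrelated.

Let $\mathbf D_1,\dots,\mathbf D_P$ be the dual basis, defined by $\mathrm{Tr}(\mathbf D_p\mathbf F_q)=\delta_{pq}$. Then $\mathbf S=\sum_pw_p\mathbf D_p$, and the digital mapping of [4] is $\hat{\mathbf S}=\sum_pz_p\mathbf D_p$.

A form of rank one is called an *energy detector*. A *SIC* is a set of $N^2$ unit vectors in $\mathbb C^N$ with $|\mathbf u_p^H\mathbf u_q|^2=1/(N+1)$ for all $p\ne q$. SICs are known in many dimensions, including $2$, $3$ and $8$, and Zauner conjectured that they exist in all dimensions (see [5]). None of our results assumes this conjecture.

### B. Analysis Techniques

If $\mathbf F\neq\mathbf 0$ has eigenvalues $a_i$, then $\mathbf x^H\mathbf F\mathbf x$ is distributed as $\sum_ia_iE_i$, where the $E_i$ are independent unit-mean exponentials. Its density is log-concave. Hence its Lloyd-Max quantizer is unique and globally optimal [13].

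Write $\|f\|_{1/3}=(\int f^{1/3})^3$. For a density $f$ with a finite moment of some order above two, the least $\tilde M$-level squared error $D_{\tilde M}(f)$ obeys the Panter-Dite formula [14, Theorem 6.2]:

$$\lim_{\tilde M\to\infty}\tilde M^2D_{\tilde M}(f)=\tfrac1{12}\|f\|_{1/3}.\tag{1}$$

## III. Main Results

**Definition 1.** The distortion factor of a variable $w$ with density $f$ is $\rho_{\tilde M}(w)=D_{\tilde M}(f)/\mathrm{Var}(w)$. The *cost* of a nonzero Hermitian matrix $\mathbf F$ is $\nu(\mathbf F)=\|f\|_{1/3}/27$, where $f$ is the density of $\mathbf x^H\mathbf F\mathbf x$.

An energy detector of unit norm has cost one. Our first proposition expresses the MSE in terms of costs. It relies on the asymptotic whiteness of quantization errors (cf. [15]), which we verify for this model.

**Proposition 1.** For every basis, both the best affine decoder and the decoder $\sum_pz_p\mathbf D_p$ satisfy

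$$\lim_{\tilde M\to\infty}\tilde M^2\,\mathrm{MSE}=\tfrac94J,\qquad J=\sum_{p=1}^{P}\nu(\mathbf F_p)\|\mathbf D_p\|^2.$$

*Proof.* See Appendix A.

The key tool is the following entropy power inequality.

**Proposition 2.** Let $Y$ have any density, let $E$ be an independent unit-mean exponential, and let $a\ne0$. Then

$$\|f_{Y+aE}\|_{1/3}\ge\|f_Y\|_{1/3}+\|f_{aE}\|_{1/3}=\|f_Y\|_{1/3}+27a^2.$$

The inequality is strict when the left side is finite, and the constant $27$ cannot be increased.

*Proof.* See Appendix B.

Let $\rho^{\rm Lap}_{\tilde M}$ and $\rho^{\rm Exp}_{\tilde M}$ denote the distortion factors of the Laplace and exponential distributions.

**Theorem 1.** Let $w=\mathbf x^H\mathbf F\mathbf x$, where $\mathbf F\ne\mathbf 0$ is Hermitian.

(a) For every $\tilde M$, we have $\rho_{\tilde M}(w)\le\rho_{\tilde M}^{\rm Lap}$, with equality for $w=\mathrm{Re}(x_1\bar x_2)$. The same bound holds for every variable with a log-concave density.

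(b) Let $A=\max\{\lambda_{\max}(\mathbf F),0\}$ and $B=\max\{-\lambda_{\min}(\mathbf F),0\}$. Then

$$\|\mathbf F\|^2+2AB\le\nu(\mathbf F)\le2\|\mathbf F\|^2.\tag{2}$$

In particular, $\frac94\le\lim\tilde M^2\rho_{\tilde M}(w)\le\frac92$, and the limit equals $\frac94$ if and only if $\mathbf F$ has rank one.

*Proof.* See Appendix C.

The bounds on $\rho_{\tilde M}$ apply to every weighted sum of independent exponentials. They therefore cover proper Gaussian vectors with any covariance. They also cover linear functionals of the empirical covariance of an even number of real Gaussian snapshots, including the six ADC inputs simulated in [4].

**Theorem 2.** In the model of Section II-A, every basis and every sequence of affine decoders satisfy

$$\liminf_{\tilde M\to\infty}\tilde M^2\,\mathrm{MSE}\ge\tfrac94\,(N^2+N-1).$$

With the best affine decoder, equality holds if and only if each $\mathbf F_p$ is a real multiple of $\mathbf u_p\mathbf u_p^H$, where $\{\mathbf u_p\}$ is a SIC.

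*Proof.* See Appendix D.

The theorem resolves a trade-off. Energy detectors have the lowest cost, but $N^2$ of them cannot be uncorrelated, so the digital matrix amplifies their errors. Negative eigenvalues can reduce this correlation. By (2), they also raise the cost, and the increase is enough to cancel the benefit.

## IV. Comparison of Analog Combiners

All task eigenvalues are equal in our model, so the singular-vector rule of [4, Corollary 1] allows any orthonormal basis. The most familiar choice quantizes the entries of $\mathbf S$, using $N$ energy detectors and $N^2-N$ correlators.

**Corollary 1.** In the model of Section II-A:

1. Every combiner satisfying Restriction 1 has $N^2+N\le J\le2N^2$.
2. The entrywise combiner has $J=2N^2-N$.
3. The infimum of $J$ over all combiners is $(1+o(1))N^2$ as $N\to\infty$.

*Proof.* See Appendix D.

Thus Restriction 1 excludes the high-resolution optimum whenever a SIC exists. For large $N$, the entrywise combiner is asymptotically the worst one that the restriction permits, and it loses 3 dB relative to the unrestricted optimum.

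## V. Extension to Finite Resolution

### A. Setup for Banks of Energy Detectors

We now restrict the forms to energy detectors and allow any resolution. Let $\mathbf S=L^{-1}\sum_{l=1}^L\mathbf x_l\mathbf x_l^H$ be the empirical covariance of $L$ independent standard Gaussian snapshots. For complex snapshots put $\alpha=L$ and $K=N^2$. For real snapshots put $\alpha=L/2$ and $K=N(N+1)/2$.

Take $N<P\le K$ unit vectors $\mathbf u_p$ over the same field, with linearly independent projectors $\mathbf u_p\mathbf u_p^H$. Let $\{\mathbf D_p\}$ be the dual basis within their span. The ADC inputs $w_p=\mathbf u_p^H\mathbf S\mathbf u_p$ are gamma variables with shape $\alpha$ and mean one.

All ADCs use the same nonconstant quantizer $\mathcal Q$, with $\mathbb E\mathcal Q(w_p)=1$. The Lloyd-Max quantizer is one example. We use the digital mapping of [4], namely

$$\hat{\mathbf S}=\mathbf I+\sum_p(\mathcal Q(w_p)-1)\mathbf D_p.$$

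Expand the error as $w-\mathcal Q(w)=\sum_{k\ge1}\varepsilon_k\ell_k(w)$, where $\ell_k$ are the orthonormal Laguerre polynomials of this gamma distribution.

### B. System Design

Let $\circ$ denote entrywise products and powers. The next result follows from a refinement of Fiedler's inequality $\mathbf R^{-1}\circ\mathbf R\succeq\mathbf I$ [16].

**Proposition 3.** Let $\mathbf R$ be a $P\times P$ positive definite matrix with unit diagonal and nonnegative entries. Write its largest eigenvalue as $\lambda=1+(P-1)\mu$, and suppose $\mu>0$. For every integer $k\ge2$,

$$\mathrm{Tr}(\mathbf R^{-1}\mathbf R^{\circ k})\ge P+P\,(1-1/\lambda)(\mu+\dots+\mu^{k-1}),\tag{3}$$

with equality if and only if all off-diagonal entries equal $\mu$.

*Proof.* See Appendix E.

**Theorem 3.** In the setup of Section V-A, let $\mu_0=\frac{P-N}{N(P-1)}$. Then

$$\mathrm{MSE}\ge\frac{K-P}{\alpha}+\sum_{k\ge1}\varepsilon_k^2\left[P+(P-N)\frac{\mu_0-\mu_0^k}{1-\mu_0}\right].$$

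Equality holds if and only if $|\mathbf u_p^H\mathbf u_q|^2=\mu_0$ for all $p\ne q$, that is, if and only if the vectors form an equiangular tight frame.

*Proof.* See Appendix F.

When such a frame exists, it is optimal in this class for all admissible quantizers and all $L$ simultaneously. For real white inputs with $N=3$ and $P=6$, it consists of the six diagonals of a regular icosahedron.

### C. Numerical Results

Consider one complex snapshot, Lloyd-Max quantizers and the digital mapping of [4]. The entrywise combiner has MSE $N\rho^{\rm Exp}_{\tilde M}+(N^2-N)\rho^{\rm Lap}_{\tilde M}$. By the equality case of Theorem 3, a SIC has MSE at most $(N^2+N-1)\rho^{\rm Exp}_{\tilde M}$. The table gives rounded values for $N=8$, computed from (8) and the identity $\rho^{\rm Exp}_{\tilde M}=2\rho^{\rm Lap}_{2\tilde M}$.

| Bits per ADC | $\rho^{\rm Exp}_{\tilde M}$ | $\rho^{\rm Lap}_{\tilde M}$ | Entrywise MSE | Upper bound for a SIC |
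|---|---|---|---|---|
| 1 | 0.352 | 0.500 | 30.8 | 25.0 |
| 2 | 0.109 | 0.176 | 10.7 | 7.74 |
| 3 | 0.031 | 0.054 | 3.30 | 2.18 |

## VI. Conclusion

For quadratic tasks, distortion factors are design variables. We determined their high-resolution range for Hermitian Gaussian forms, and their maximum at every resolution. For one white complex snapshot, $N^2$ Lloyd-Max ADCs and affine decoding, this gives a high-resolution limit that is attained exactly by SICs.

At finite resolution, we proved optimality only among energy detectors with identical quantizers and the dual-basis decoder. We leave open the finite-resolution comparison with all forms, the optimal combiner for colored inputs, and the sharp distortion factors of general real quadratic forms.

## Appendix A: Proof of Proposition 1

Let $e_p=\tilde M(w_p-z_p)$, viewed as a function of $w_p$, and let $f_p$ be the density of $w_p$. By (1), $\mathbb Ee_p^2\to\frac94\nu(\mathbf F_p)$.

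*Weak convergence.* For Lipschitz $\varphi$, the centroid condition gives

$$\mathbb E[e_p\varphi(w_p)]=\mathbb E[e_p(\varphi(w_p)-\varphi(z_p))]=O(1/\tilde M).$$

Hence $e_p\to0$ weakly in $L^2$.

*Tails.* Let $\Lambda_p$ be a nondegenerate compact interval in the interior of the support of $f_p$. Applying (1) to the restriction of $f_p$ gives

$$\liminf\mathbb E[e_p^2;w_p\in\Lambda_p]\ge\tfrac1{12}\Big(\int_{\Lambda_p}f_p^{1/3}\Big)^3.$$

Thus $\limsup\mathbb E[e_p^2;w_p\notin\Lambda_p]$ is arbitrarily small when $\Lambda_p$ is large.

*Boundedness on $\Lambda_p$.* The density is bounded, and it is at least some $\delta>0$ within distance $d_0$ of $\Lambda_p$. If $\Lambda_p$ contains $m$ levels, the distortion is at least $\delta|\Lambda_p|^3/(12(m+1)^2)$. So $m$ is at least proportional to $\tilde M$, and some three consecutive levels span a length $O(1/\tilde M)$. Deleting the middle one adds $O(\tilde M^{-3})$ to the distortion.

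Inserting a point of $\Lambda_p$ at distance $d$ from the codebook then saves at least $\delta\min(d,d_0)^3/4$. Optimality forces $d=O(1/\tilde M)$. Hence $e_p$ is bounded on $\Lambda_p$, uniformly in $\tilde M$.

*Joint densities.* Let $p\ne q$. Suppose $\mathbf F_p\mathbf x$ and $\mathbf F_q\mathbf x$ were linearly dependent over $\mathbb R$ for every $\mathbf x$. Then $\mathbf F_q\mathbf x=c(\mathbf x)\mathbf F_p\mathbf x$ off the kernel of $\mathbf F_p$. Since $\mathbf F_p$ has real rank at least two, additivity makes $c$ constant, which contradicts linear independence. The polynomial map $(w_p,w_q)$ therefore has rank two almost everywhere, and the pair has a density.

Approximate this density in $L^1(\Lambda_p\times\Lambda_q)$ by step functions on rectangles. Boundedness and weak convergence show that this set contributes $o(1)$ to $\mathbb E[e_pe_q]$. The tail estimate and the Cauchy-Schwarz inequality control the rest. Hence $\mathbb E[e_pe_q]\to0$.

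The decoder $\sum_pz_p\mathbf D_p$ has error $\tilde M^{-1}\sum_pe_p\mathbf D_p$, which gives the stated limit. The best affine decoder subtracts from this error its projection on the span of $1,z_1,\dots,z_P$. We have $\mathbb Ee_p=0$ and $\mathbb E[e_pz_q]\to0$, and the covariance of $(z_q)$ has an invertible limit. The projection is therefore $o(1/\tilde M)$ in $L^2$. ∎

## Appendix B: Proof of Proposition 2

*An auxiliary inequality.* For $s\ge0$, let $y_-(s)\le1\le y_+(s)$ be the positive roots of

$$y^2+2/y=3(1+s),$$

and put $W=y_+^2-y_-^2$. We claim that

$$W(s)>W_0(s):=\frac{12}\pi\int_0^{\sqrt s}\sqrt{1+s-v^2}\,dv\qquad(s>0).\tag{4}$$

Set $C=1+s$, and define $\psi\in[0,\pi/6)$ by $\cos3\psi=C^{-3/2}$. Then $y_\pm=2\sqrt C\cos(\pi/3\mp\psi)$, so $W/C=2\sqrt3\sin2\psi$. Both $W/C$ and $W_0/C$ vanish at $C=1$ and tend to $3$ as $C\to\infty$. Their derivatives in $C$ are, respectively,

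$$\frac{2\sqrt3\cos2\psi}{C\sqrt{C^3-1}}\qquad\text{and}\qquad\frac{6}{\pi C^2\sqrt{C-1}}.$$

Put $\zeta=2\sqrt C\cos\psi$. Then $3C=\zeta^2-2/\zeta$ and $6C\cos2\psi=\zeta^2+4/\zeta$, and $\zeta$ increases from $2$ to $\infty$. The squared ratio of the two derivatives is

$$\frac{\pi^2}{12}\cdot\frac{(\zeta^2+4/\zeta)^2}{9(C^2+C+1)}.$$

Expanding the denominator shows that this ratio exceeds one exactly when

$$3\Big[1-(\zeta-2)^2+\frac2\zeta+\frac4{\zeta^2}\Big]-\Big(1-\frac{\pi^2}{12}\Big)\Big(\zeta^2+\frac4\zeta\Big)^2>0.$$

The left side decreases strictly on $[2,\infty)$, from $3\pi^2-27>0$ to $-\infty$. Thus $(W-W_0)/C$ first increases and then decreases, and it vanishes at both ends. This proves (4). Integrating over a quarter disc in polar coordinates gives, for $r>0$,

$$\int_0^rW(r^2-t^2)\,dt>2\big[(1+r^2)^{3/2}-1\big].\tag{5}$$

*The main estimate.* By scaling and reflection, take $a=1$. The density $f$ of $Y+E$ is absolutely continuous, and $f+f'=f_Y$ almost everywhere. It is positive on an interval $(x_0,\infty)$, where $x_0\ge-\infty$, vanishes elsewhere, and tends to zero at both ends.

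We may assume $\Omega=\int f^{1/3}<\infty$. On $(x_0,\infty)$ define

$$d\omega=\frac{f^{1/3}}\Omega\,dx,\qquad\phi=\frac{3f^{1/3}}\Omega,\qquad u=\frac{f'}f\ge-1.$$

Then $\omega$ is a probability measure, and

$$d\phi=u\,d\omega,\qquad\int\phi^2d\omega=\frac9{\Omega^3},\qquad\ell:=\frac{\int f_Y^{1/3}}\Omega=\int(1+u)^{1/3}d\omega.$$

The negative variation of $\phi$ is at most one, so $\phi$ has bounded variation. For every $y>0$, the arithmetic-geometric mean inequality gives

$$3(1+u)^{1/3}\le y^2+2/y+y^2u.\tag{6}$$

Following a device of Sz.-Nagy [17], we split the line at a point where $\phi$ attains its maximum $m$. Fix $\beta>0$ and put $r=\sqrt\beta\,m$. In (6), use $y=y_-(r^2-\beta\phi^2)$ to the left of that point and $y=y_+(r^2-\beta\phi^2)$ to the right. Integration and (5) yield

$$
\begin{aligned}
3\ell&\le3(1+r^2)-\frac{27\beta}{\Omega^3}-\int_0^mW(r^2-\beta t^2)\,dt\\
&<3(1+r^2)-\frac{27\beta}{\Omega^3}-\frac2{\sqrt\beta}\big[(1+r^2)^{3/2}-1\big].
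\end{aligned}
$$

The same mean inequality gives $3(1+r^2)\le\beta+2\beta^{-1/2}(1+r^2)^{3/2}$. Hence

$$3\ell<\beta\,(1-27/\Omega^3)+2\beta^{-1/2}\qquad\text{for all }\beta>0.$$

Since $\ell>0$, letting $\beta\to\infty$ shows that $b^3:=1-27/\Omega^3$ is positive. The choice $\beta=b^{-2}$ gives $\ell<b$, which is the claimed strict inequality.

*Sharpness.* For $A,B>0$, the density of $AE_1-BE_2$ is $e^{-x/A}/(A+B)$ for $x>0$ and $e^{x/B}/(A+B)$ for $x<0$. Therefore

$$\|f_{AE_1-BE_2}\|_{1/3}=27(A+B)^2.\tag{7}$$

Letting $B\to0$ shows that $27$ cannot be increased. ∎

## Appendix C: Proof of Theorem 1

*Part (a).* Define $g_0=0$ and

$$g_m=\max_{\tau\ge0}\big(2\tau e^{-\tau}+g_{m-1}e^{-2\tau}\big),\qquad g'_m=\max_{\tau\ge0}\big(\tau-\tfrac12\tau^2+g_me^{-\tau}\big).\tag{8}$$

By induction, $g_{m-1}<g_m<1$, and the first maximum is attained at some $\tau_m>0$. Also, $g'_m\ge g_m$. This is a form of the known recursion for exponential sources [18]. We combine it with comparison to an exponential, a standard method for monotone hazard rates [19].

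Let $X$ have a log-concave density and mean zero. The function $T(t)=\mathbb E(X-t)_+$ is log-concave, because it is a convolution of log-concave functions. Moreover, $\mathbb E(X-c)_+^2=2\int_c^\infty T$. For levels $c=c_0<\dots<c_m$ with midpoints $t_j=(c_{j-1}+c_j)/2$, telescoping gives

$$\mathbb E\big[\min_j(X-c_j)^2;X>c\big]=2\int_c^\infty T-2\sum_{j=1}^m(c_j-c_{j-1})T(t_j).\tag{9}$$

We claim that for every $c$ the levels can be chosen so that

$$\sum_{j=1}^m(c_j-c_{j-1})T(t_j)\ge g_m\int_c^\infty T.\tag{10}$$

This is trivial if $m=0$ or $T(c)=0$. Otherwise, $h=-T'/T$ is continuous, positive and nondecreasing where $T>0$. If the support has a finite right endpoint, $h$ diverges there. So there is a $t>c$ with $(t-c)h(t)=\tau_m$.

Set $c_1=2t-c$ and $\bar T(x)=T(t)e^{-h(t)(x-t)}$. By (8),

$$(c_1-c)T(t)=g_m\int_c^{c_1}\bar T+(g_m-g_{m-1})\int_{c_1}^\infty\bar T.$$

Log-concavity gives $\bar T\ge T$, so the right side is at least $g_m\int_c^\infty T-g_{m-1}\int_{c_1}^\infty T$. The induction hypothesis at $c_1$ proves (10).

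For $\tilde M=2m+1$, place a level at zero and apply (9) and (10) to $X$ and $-X$. This gives $\rho_{\tilde M}(X)\le1-g_m$.

For $\tilde M=2m+2$, place a threshold at zero. On the positive side, use a level $c$ and $m$ further levels satisfying (10). The distortion on that side is at most

$$2\int_0^\infty T-2\Big[cT(0)+\tfrac12c^2T'(0)+g_m\int_c^\infty T\Big].$$

Take $c=\tau/h(0)$, where $\tau$ attains $g'_m$, and let $\bar T(x)=T(0)e^{-h(0)x}\ge T(x)$. Then

$$cT(0)+\tfrac12c^2T'(0)=g'_m\int_0^c\bar T+(g'_m-g_m)\int_c^\infty\bar T.$$

The bracket above is therefore at least $g'_m\int_0^\infty T$. Treating $-X$ in the same way gives $\rho_{\tilde M}(X)\le1-g'_m$.

For Laplace $X$, the optimal quantizer is unique and hence symmetric. Since $T$ is exponential on $[0,\infty)$, (8) is the exact optimization over symmetric codebooks. The two bounds therefore equal $\rho^{\rm Lap}_{\tilde M}$. Finally, $\mathrm{Re}(x_1\bar x_2)$ is distributed as $(E_1-E_2)/2$, which is Laplace.

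*Part (b).* The upper bound in (2) follows from part (a), (1) and (7). For the lower bound, start with one nonzero term of $\sum_ia_iE_i$ if $\mathbf F$ is semidefinite. Otherwise start with $AE_1-BE_2$ and use (7). Add the remaining nonzero terms one at a time by Proposition 2. This proves (2). Each addition is strict, so $\nu(\mathbf F)=\|\mathbf F\|^2$ holds exactly for rank one. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

We first show that

$$\|\mathbf F\|^2-(\mathrm{Tr}\,\mathbf F)^2\le2(N-1)AB.\tag{11}$$

The left side equals $-\sum_{i\ne j}a_ia_j$, which is affine in each $a_i$. Its maximum over $[-B,A]^N$ occurs at a vertex, with $k$ entries equal to $A$ and $l=N-k$ equal to $-B$. If $kl=0$, the value is nonpositive. Otherwise it is at most

$$2klAB-(k-1)^2A^2-(l-1)^2B^2\le2[kl-(k-1)(l-1)]AB=2(N-1)AB.$$

*Theorem 2.* Put $\kappa=N^2+N-1$. Let $\mathcal U(\mathbf F)=(N+1)\mathbf F-\mathrm{Tr}(\mathbf F)\mathbf I$, the reconstruction map used in [6]. Since $(N+2)(N-1)=\kappa-1$, inequalities (11) and (2) give

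$$
\begin{aligned}
\|\mathcal U(\mathbf F)\|^2&=\kappa\|\mathbf F\|^2+(N+2)\big(\|\mathbf F\|^2-(\mathrm{Tr}\,\mathbf F)^2\big)\\
&\le\kappa\|\mathbf F\|^2+2(\kappa-1)AB\le\kappa\,\nu(\mathbf F).
\end{aligned}
$$

Equality throughout requires $AB=0$ and $\nu(\mathbf F)=\|\mathbf F\|^2$, and hence rank one.

As an operator on Hermitian matrices, $\mathcal U$ has trace $N^2(N+1)-N=N\kappa$. Two applications of the Cauchy-Schwarz inequality give

$$N\kappa=\sum_p\mathrm{Tr}\big(\mathbf D_p\,\mathcal U(\mathbf F_p)\big)\le\sum_p\|\mathbf D_p\|\sqrt{\kappa\,\nu(\mathbf F_p)}\le N\sqrt{\kappa J}.$$

Thus $J\ge\kappa$, and Proposition 1 gives the bound.

If $J=\kappa$, every $\mathbf F_p$ has rank one. Rescaling a form does not change $J$, so take $\mathbf F_p=\mathbf u_p\mathbf u_p^H$ with unit $\mathbf u_p$. Equality also makes $\mathbf D_p$ proportional to $\mathcal U(\mathbf F_p)$. The condition $\mathrm{Tr}(\mathbf D_p\mathbf F_q)=0$ then reads $(N+1)|\mathbf u_p^H\mathbf u_q|^2=1$.

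Conversely, the projectors of a SIC have the dual basis $\mathbf D_p=\mathcal U(\mathbf F_p)/N$. Here $\|\mathbf D_p\|^2=\kappa/N^2$, so $J=\kappa$. ∎

*Corollary 1.* Under Restriction 1 we may take the basis orthonormal. Then $J=\sum_p\nu(\mathbf F_p)$ and $\sum_p(\mathrm{Tr}\,\mathbf F_p)^2=\|\mathbf I\|^2=N$. Summing (2) and (11) gives the first claim. Unit-norm energy detectors and correlators have costs $1$ and $2$, which gives the second.

For the third, let $n-1$ be the largest prime below $N$, so that $n/N\to1$. Singer difference sets give $P'=n^2-n+1$ unit vectors in $\mathbb C^n\subseteq\mathbb C^N$ whose pairwise inner products have squared modulus $(n-1)/n^2$ [20]. The Gram matrix of their projectors has least eigenvalue $P'/n^2$, so their dual basis has total squared norm at most $n^2$. Complete these projectors with an orthonormal basis of their orthogonal complement. By (2),

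$$J\le n^2+2(N^2-P')=(1+o(1))N^2.$$

Theorem 2 supplies the matching lower bound. ∎

## Appendix E: Proof of Proposition 3

Let $\lambda=\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $\mathbf R$. Choose a nonnegative unit eigenvector $\mathbf v$ for $\lambda$, and put $\mathbf V=\mathrm{diag}(\mathbf v)$. For $\mathbf y\in\mathbb R^P$, let $Y_{ab}$ be the entries of $\mathrm{diag}(\mathbf y)$ in an orthonormal eigenbasis starting with $\mathbf v$. Then

$$\mathbf y^T(\mathbf R^{-1}\circ\mathbf R)\mathbf y=\|\mathbf y\|^2+\sum_{a<b}\Big(\frac{\lambda_a}{\lambda_b}+\frac{\lambda_b}{\lambda_a}-2\Big)Y_{ab}^2.$$

All terms in the sum are nonnegative. Keeping those with $a=1$ gives

$$\mathbf R^{-1}\circ\mathbf R\succeq\mathbf I+\mathbf V(\lambda\mathbf R^{-1}+\mathbf R/\lambda-2\mathbf I)\mathbf V.\tag{12}$$

Put $\mathbf G=\mathbf R-\mathbf I$ and $\mathbf H_k=\mathbf R^{-1}\circ\mathbf R^{\circ k}-\mathbf I$, so that $\mathbf H_1\succeq\mathbf 0$. Multiply (12) entrywise by $\mathbf R^{\circ(k-1)}$. The Schur product theorem yields

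$$\mathbf H_k\succeq\lambda\mathbf V\mathbf H_{k-1}\mathbf V+\lambda^{-1}\mathbf V\big[(\lambda-1)^2\mathbf I+\mathbf G^{\circ k}\big]\mathbf V.$$

Iterating, we obtain

$$\mathrm{Tr}(\mathbf R^{-1}\mathbf R^{\circ k})-P=\mathbf 1^T\mathbf H_k\mathbf 1\ge\sum_{j=1}^{k-1}\lambda^{j-2}(\mathbf v^{\circ j})^T\big[(\lambda-1)^2\mathbf I+\mathbf G^{\circ(k-j+1)}\big]\mathbf v^{\circ j}.\tag{13}$$

Convexity gives $\|\mathbf v^{\circ j}\|^2\ge P^{1-j}$. For the other term, consider the distribution $\pi_{ab}=v_aG_{ab}v_b/(\lambda-1)$, whose marginals are $(v_a^2)$. Under $\pi$,

$$\mathbb E\ln(v_av_b)=\sum_av_a^2\ln v_a^2\ge-\ln P,\qquad\mathbb E\ln G_{ab}\ge-\ln\mathbb E[1/G_{ab}]\ge\ln\mu.\tag{14}$$

The last step uses $\sum_{a\ne b}v_av_b\le P-1$. Jensen's inequality now gives

$$(\mathbf v^{\circ j})^T\mathbf G^{\circ(k-j+1)}\mathbf v^{\circ j}=(\lambda-1)\,\mathbb E\big[(v_av_b)^{j-1}G_{ab}^{k-j}\big]\ge(\lambda-1)P^{1-j}\mu^{k-j}.$$

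The right side of (13) is thus at least $(1-1/\lambda)s_k$, where

$$s_k=\sum_{j=1}^{k-1}(\lambda/P)^{j-1}(\lambda-1+\mu^{k-j}).$$

We have $s_1=0$ and $s_k=\lambda-1+\mu^{k-1}+(\lambda/P)s_{k-1}$. Induction gives $s_k=P(\mu+\dots+\mu^{k-1})$, which proves (3).

Equality in (3) forces equality in the second chain of (14). Then $\mathbf v$ is constant, and all off-diagonal entries of $\mathbf G$ are positive and equal. Conversely, for such a matrix the trace is

$$(P-1)\frac{1-\mu^k}{1-\mu}+\frac{1+(P-1)\mu^k}{\lambda},$$

which equals the right side of (3). ∎

## Appendix F: Proof of Theorem 3

Let $R_{pq}=|\mathbf u_p^H\mathbf u_q|^2$ be the Gram matrix of the projectors. The Gram matrix of the $\mathbf D_p$ is $\mathbf R^{-1}$. The pair $(w_p,w_q)$ has Kibble's bivariate gamma distribution [21], for which

$$\mathbb E[\ell_j(w_p)\ell_k(w_q)]=\delta_{jk}R_{pq}^k.$$

Every unit-norm coordinate of $\mathbf S-\mathbf I$ has variance $1/\alpha$. Splitting the error between the span of the projectors and its orthogonal complement gives

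$$\mathrm{MSE}=\frac{K-P}\alpha+\sum_{k\ge1}\varepsilon_k^2\,\mathrm{Tr}(\mathbf R^{-1}\mathbf R^{\circ k}).$$

As in the Welch bound [22],

$$\lambda_{\max}(\mathbf R)\ge\frac{\mathbf 1^T\mathbf R\mathbf 1}{P}=\frac1P\Big\|\sum_p\mathbf u_p\mathbf u_p^H\Big\|^2\ge\frac PN=1+(P-1)\mu_0.$$

The trace equals $P$ for $k=1$. For $k\ge2$, the right side of (3) increases strictly with $\mu$, so substituting $\mu_0$ proves the bound.

A nonconstant quantizer is not affine, so $\varepsilon_k\ne0$ for some $k\ge2$. The equality case therefore follows from that of Proposition 3. ∎
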